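# The Minimax Regret of Sequential Decision Making with Vector Outcomes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A player picks one of $m$ actions in each of $T$ rounds, collects outcome vectors, and is paid a function of their average. Azar, Feige, Feldman and Tennenholtz proposed judging such a player against the worst member of a collection of *excuse blocks*. They showed that the regret is $\tilde\Theta(T^{3/4})$ for one collection and gave lower bounds for several others.

We determine the optimal regret for every collection. For concave value functions it is the value of an explicit convex program, up to a universal constant once $m$ is quasipolynomial in $T$, and up to a factor $O(\sqrt{\log T})$ once $m\ge T^4$.

We also answer two questions that they left open. When every interval is an excuse block, regret $\Omega(T^{3/4})$ is forced by twenty actions in the plane. When every set of rounds is an excuse block, the optimal regret is $\tilde\Theta(\min\{m^{1/6}T^{2/3},T^{3/4}\})$ for all $m\ge C\log T$.

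**Keywords:** vector outcome; excuse block; approachability; minimax regret

## 1. INTRODUCTION

The following model is due to Azar, Feige, Feldman and Tennenholtz [3]. An *input* assigns an outcome $O_{i,t}$ in the Euclidean unit ball $\mathbb B\subset\mathbb R^d$ to every action $i\in[m]$ and round $t\in[T]$. In each round the player selects an action and then sees all outcomes of that round. Its value is $f(V)$, where $V$ is the average of the selected outcomes.

The function $f$ is known, and is normalized to be 1-Lipschitz with $f(0)=0$. It is *admissible* if it is also quasiconcave. For a mixed action $p$ we write $O_t(p)=\sum_ip_iO_{i,t}$.

The player cannot in general compete with the best fixed action. The remedy in [3] is to fix a nonempty collection $\mathcal B$ of nonempty sets of rounds, the *excuse blocks*, and to aim for
$$g=\min_{B\in\mathcal B}\ \max_{\alpha}\ f\Big(\frac1{|B|}\sum_{t\in B}O_t(\alpha)\Big),$$
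where $\alpha$ ranges over mixed actions. The *regret* is $T(g-\mathbb Ef(V))$. A lower bound holds *for pure comparators* if it survives restricting $\alpha$ to single actions.

For example, an agency that runs an advertising campaign might promise to match what was achievable on the worst day. It might instead refer to the worst sliding week, or to the worst hour of the day aggregated over a month. Each promise is a different collection, whose blocks may overlap, differ in size, or be scattered in time. We give one formula for how accurately any such promise can be kept.

Throughout, $m\ge2$, $\mu=\log_2m$, and $T$ is sufficiently large. All constants, including $C$, are universal. A tilde hides powers of $\log(mT)$.

### 1.1 Clocks and covers

The player faces two kinds of uncertainty. It does not know which action is good on a block, and finding out costs about $\sqrt{\mu|B|}$. It also does not know the rates at which $f$ will eventually trade one coordinate for another. The adversary controls when information about these rates is released, and we describe its schedule by a clock.

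*Definition 1.* A *clock* is a sequence $0\le\tau_1\le\dots\le\tau_T\le1$. The *spread* and the *cost* of a block are
$$D_\tau(B)=\frac1{|B|}\sum_{s,t\in B}\sqrt{|\tau_s-\tau_t|},\qquad c_\tau(B)=\sqrt{\mu|B|}+D_\tau(B).$$
A *cover* assigns a weight $\lambda_B\ge0$ to each $B\in\mathcal B$. Writing $a_t=\sum_{B\ni t}\lambda_B$, let
$$\Phi=\Phi_m(\mathcal B)=\min_\lambda\max_\tau\Big[\sum_t|1-a_t|+\sum_B\lambda_Bc_\tau(B)\Big].\tag{1}$$

The bracket is convex in $\lambda$ and concave in $\tau$, and the clocks form a compact convex set. The minimax theorem, followed by linear programming duality, therefore gives
$$\Phi=\max\Big\{\sum_tw_t:\ \tau\text{ a clock},\ w\in[-1,1]^T,\ \sum_{t\in B}w_t\le c_\tau(B)\ \ \forall B\in\mathcal B\Big\}.\tag{2}$$

### 1.2 Main theorem

**THEOREM 1.** *Let $\mathcal B$ be any collection of excuse blocks.*

*(a) For all $m$ and $d$ and every concave $f$, some strategy has regret $O(\Phi)$ on every input. The same holds for every admissible $f$ if the player is told $g$.*

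*(b) There is a concave $f$ in dimension $O(\log T)$ for which every strategy has worst-case regret $\Omega(\Phi)$ if $m\ge T^{C\log T}$, and $\Omega(\Phi/\sqrt{\log T})$ if $m\ge T^4$. Both bounds hold for pure comparators.*

Thus a cover certifies an upper bound, and a clock with weights certifies a lower bound. The following examples are verified in Appendix B.

**PROPOSITION 1.**

*(a) If $\mu\le T$, every collection has $\Phi\ge\frac23T^{3/4}\mu^{1/4}$.*

*(b) A partition of $[T]$ into intervals of lengths $\ell_j\ge\mu$ has $\Phi=\Theta\big(\sum_j\sqrt{\mu\ell_j}+(\sum_j\ell_j^2)^{1/2}\big)$.*

*(c) The collection of all arithmetic progressions with $\ell\ge\mu$ terms and difference $q\le T/\ell$ has $\Phi=\Theta(T\sqrt{\mu/\ell}+\sqrt{q\ell T})$.*

The case $q=1$ of (c) is the sliding windows of [3]. Part (a) explains why the exponent $3/4$ recurs throughout [3]: with many actions, no collection can improve on it.

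Theorem 1(a) is proved by a minimax argument. At a logarithmic cost there is an explicit strategy, which also handles quasiconcave functions with unknown $g$ when the blocks are intervals. The proof is in Appendix A.

**THEOREM 2.** *Suppose that $f$ is concave, or that $f$ is admissible and all blocks are intervals. Given an optimal cover, an explicit strategy has regret $O(\Phi\log^2T)$ without being told $g$.*

### 1.3 Few actions

The lower bounds in Section 3 of [3] let the number of actions or the dimension grow with $T$. The first open question of [3] is whether this is necessary. It is not.

**THEOREM 3.** *Let $m=20$, $d=2$ and $f(x)=\min(x_1,x_2)$, and let $\mathcal B$ consist of all intervals. Every strategy has worst-case regret $\Omega(T^{3/4})$, even for pure comparators.*

Removing blocks can only raise $g$, so this covers all four collections in that section. Dimension two is the smallest possible, since the proof of Proposition 1 of [3] gives regret $\tilde O(\sqrt T)$ against pure comparators when $d=1$.

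The second question of [3] is whether the $T^{3/4}$ barrier persists when every set of rounds is an excuse block. Up to logarithms, it persists exactly when there are at least $\sqrt T$ actions.

**THEOREM 4.** *Let $\mathcal B$ consist of all nonempty sets of rounds.*

*(a) For all $m$ and $d$ and every admissible $f$, some strategy has regret $O(m^{1/6}T^{2/3}\log^{1/3}(mT))$.*

*(b) For $m\ge C\log T$ there is a concave $f$ for which every strategy has worst-case regret $\Omega(\min\{m^{1/6}T^{2/3},T^{3/4}\})$.*

Together with the $\tilde O(T^{3/4})$ bound of [3], this determines the rate. The dependence on $m$ is polynomial even though the player has full information. The theorem also shows that Theorem 1(b) needs polynomially many actions.

### 1.4 Related work

The strategy of [3] runs an expert algorithm inside each block and applies Blackwell's argument [4] across blocks. Mannor, Perchet and Stoltz [12] reach a more ambitious target at the same rate by comparing each block with a response chosen in hindsight. We use that device for the interval case of Theorem 2.

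Window benchmarks also appear in constrained online learning [10, 16]. The closest work is that of Braverman, Liu, Mao, Schneider and Xue [6] on bandits with one budget. They compete with spending patterns that are close to pacing in earth mover's distance. For disjoint windows of length $w$ they prove the tight bound $\tilde\Theta(T/\sqrt w+\sqrt{wT})$. Their lower bound lets a price follow a random walk, and so do ours. The new task is to excuse all blocks of an arbitrary overlapping collection at once, at a cost that a strategy can match.

Our proof of Theorem 1(a) uses minimax duality as in [1], together with the martingale of posteriors from repeated games with incomplete information [2].

Marinov, Mohri, Okoroafor, Schneider and Zimmert [13] obtain the average rate $T^{-1/3}$ for opportunistic approachability, where the target set is itself unknown. Their bound grows as the cube root of the dimension of the action set, and they leave a matching lower bound open. Like them, we prove Theorem 4(a) by improving the learner inside each epoch.

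That inner problem is a form of online inverse linear optimization. A centroid rule for it appears in [8], and square-root dependence on the dimension and small-loss bounds have recently been obtained [9, 14, 15]. Lemma 2 is the version we need. We give a short proof and do not claim its rate as new.

## 2. ARBITRARY EXCUSE BLOCKS

Our strategies compute a mixed action $p_t$ from the earlier rounds and sample from it. The sampling errors are martingale differences whose sum has expected norm at most $\sqrt T$. Since $\Phi$ is nondecreasing in $m$, Proposition 1(a) gives $\sqrt T=O(\Phi)$. In all upper bounds we may therefore assume that the player receives $O_t(p_t)$.

We use the following standard result.

**FACT 1** [7]. *There is a deterministic expert algorithm whose mixed actions, on any $n$ payoff vectors in $[-U,U]^m$, earn within $O(U\sqrt{\mu n})$ of every fixed mixed action. It need not know $U$.*

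Fix an optimal cover $\lambda$. Each block runs a copy of this algorithm on its own rounds and proposes $p_t^B$. The *cover rule* plays
$$p_t=\frac1{a_t}\sum_{B\ni t}\lambda_Bp_t^B,$$
and plays arbitrarily if $a_t=0$. It remains to choose the scalar payoffs given to the copies.

Let $\alpha_B$ be a best mixed action for $B$, and let $u_B$ be its average outcome on $B$. Then $f(u_B)\ge g$.

**PROOF OF THEOREM 1(a).** Let $f$ be concave and put $\psi(\pi)=\max_{x\in\mathbb B}(f(x)-\langle\pi,x\rangle)$. On $\mathbb B$, the function $\psi$ is convex, 1-Lipschitz and takes values in $[0,2]$. By concave duality,
$$f(x)=\min_{\pi\in\mathbb B}\big(\psi(\pi)+\langle\pi,x\rangle\big).\tag{3}$$
Restrict both the outcomes and $\pi$ to a finite $1/T$-net of $\mathbb B$. Rounding to the net changes the regret by $O(1)$.

Consider the finite zero-sum game in which the player picks a deterministic strategy and the adversary picks an input together with a vector $\pi$. The player receives $\sum_tG_t$, where
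$$G_t=\psi(\pi)+\langle\pi,O_t(p_t)\rangle-g.$$
A mixed strategy affects the expected payoff only through its marginals $p_t$, which are functions of the earlier rounds. By (3), if the game has value at least $-R$, the marginals of an optimal strategy have regret at most $R+O(1)$. By the minimax theorem, it now suffices to earn $-O(\Phi)$ against each fixed joint distribution of the input and $\pi$.

Let $\pi_t$ be the conditional expectation of $\pi$ given rounds $1,\dots,t$. This is a martingale in $\mathbb B$, so $\tau_t=\mathbb E\|\pi_t\|^2$ is a clock and
$$\mathbb E\|\pi_s-\pi_t\|\le\sqrt{|\tau_s-\tau_t|}.$$
Use the cover rule with payoffs $\langle\pi_t,O_{i,t}\rangle$, which are known when round $t$ ends.

Fix a block $B$ and let $\bar\pi=|B|^{-1}\sum_{s\in B}\pi_s$. Then
$$\begin{aligned}
\mathbb E\sum_{t\in B}\langle\pi,O_t(p^B_t)\rangle&=\mathbb E\sum_{t\in B}\langle\pi_t,O_t(p^B_t)\rangle\\
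&\ge\mathbb E\sum_{t\in B}\langle\pi_t,O_t(\alpha_B)\rangle-O(\sqrt{\mu|B|})\\
&\ge|B|\,\mathbb E\langle\bar\pi,u_B\rangle-D_\tau(B)-O(\sqrt{\mu|B|}).
\end{aligned}$$
Jensen's inequality gives $\mathbb E\psi(\pi)\ge\mathbb E\psi(\bar\pi)$, and (3) gives $\psi(\bar\pi)+\langle\bar\pi,u_B\rangle\ge f(u_B)\ge g$. Hence
$$\mathbb E\sum_{t\in B}\big[\psi(\pi)+\langle\pi,O_t(p_t^B)\rangle-g\big]\ge-O(c_\tau(B)).$$
Multiplying by $\lambda_B$ and summing turns the left side into $\mathbb E\sum_ta_tG_t$. Since $|G_t|\le4$,
$$\mathbb E\sum_tG_t\ge-4\sum_t|1-a_t|-O\Big(\sum_B\lambda_Bc_\tau(B)\Big)\ge-O(\Phi).$$

Finally, let $f$ be admissible and $g$ known, and put $K=\{x\in\mathbb B:f(x)\ge g\}$. The function $g-\operatorname{dist}(x,K)$ is concave and 1-Lipschitz. It lies below $f$ and has the same target value $g$. Apply the result to it, after a constant shift. □

## 3. LOWER BOUNDS

All our hard inputs have a common form. An outcome is a pair $(z,y)\in\mathbb R\times\mathbb R^k$, read as money and goods. For a compact convex set $P$ of prices in the unit ball, let
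$$f_P(z,y)=\min_{\pi\in P}\big(z+\langle\pi,y\rangle\big).$$
This function is concave, positively homogeneous and $\sqrt2$-Lipschitz. Our outcomes have norm $O(1)$, so rescaling to the conventions of Section 1 loses only a constant factor.

A *market* is a random input with outcomes $(z_{i,t}-\phi_t,\ y_{i,t})$, together with a random final price $\pi^*\in P$. The *fee* $\phi_t$ is common to all actions. Apart from the fee, every action must be fair:
$$\mathbb E\big[z_{i,t}+\langle\pi^*,y_{i,t}\rangle\ \big|\ \text{outcomes of rounds before }t\big]=0.\tag{4}$$
In the constructions, all unspecified quantities are zero.

**LEMMA 1.** *In a market, every strategy has regret at least $T\,\mathbb Eg+\mathbb E\sum_t\phi_t$ on some input.*

PROOF. If $i_t$ is the action played, then $Tf_P(V)\le\sum_t(z_{i_t,t}+\langle\pi^*,y_{i_t,t}\rangle-\phi_t)$. The action $i_t$ depends only on earlier outcomes and private coins. Take expectations and apply (4). □

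So the task is to collect a large fee while leaving every block a way to break even in hindsight.

**PROOF OF THEOREM 1(b).** Let $(\tau,w)$ be optimal in (2). Take $k=\lceil512\ln T\rceil$, let $P$ be the unit ball of $\mathbb R^k$, and set $\phi_t=w_t/120$. We use a consequence of the Paley–Zygmund inequality: a sum of $n$ independent random signs has absolute value at least $\sqrt n/2$ with probability at least $3/16$.

*Prices.* Let $S_0,\dots,S_{T^2}$ be a walk in $\mathbb Z^k$ whose coordinates are independent simple random walks from 0. Let $\tilde S$ be this walk stopped when its norm first exceeds $2T\sqrt k$. Put
$$n_t=\lfloor T^2\tau_t\rfloor,\qquad\pi_t=\frac{\tilde S_{n_t}}{3T\sqrt k},\qquad\pi^*=\pi_T.$$
Then $\pi_t$ is a martingale in $P$.

*Actions.* The *key* of good $j$ in round $t$ is $\kappa_{j,t}=(\tilde S_{n_t})_j+t/T$. The keys of a good are distinct, and they order the rounds consistently with its price. A *threshold* is a multiple of $1/(2T)$ in $[-T^2,T^2+1]$. There are at most $5T^3$ thresholds.

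For every vector $(b_1,\dots,b_k)$ of thresholds there is a *trader*, with
$$y_j=\frac{\operatorname{sign}(b_j-\kappa_{j,t})}{\sqrt k},\qquad z=-\langle\pi_t,y\rangle.$$
If $m\ge T^{C\log T}$, there are at most $m/2$ traders. Every other action is a *bettor*, whose $z$ is an independent random sign in each round. Condition (4) holds for both kinds.

*A good event.* For a block $B$ put
$$Y=\min\{|B|,\sqrt{\mu|B|}\},\qquad X=\frac1{T|B|}\sum_{s,t\in B}\sqrt{|n_s-n_t|}.$$
We claim that with probability at least $1-1/T$ all of the following hold:

1. The walk is never stopped.
2. $\|S_{n_s}-S_{n_t}\|_1\ge\frac k{16}\sqrt{|n_s-n_t|}$ for all $s,t$.
3. On every block, some bettor earns at least $Y/12$ before fees.

For the first, each coordinate satisfies $\mathbb E\exp((S_n)_j^2/4T^2)\le\sqrt2$. The failure probability is thus at most $T^2(\sqrt2/e)^k$.

For the second, fix $s,t$. By Hoeffding's inequality, at least $k/8$ coordinates move by at least $\frac12\sqrt{|n_s-n_t|}$, except with probability $e^{-k/128}\le T^{-4}$.

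For the third, split $B$ into $r=\min\{|B|,\lfloor\mu/8\rfloor\}$ parts of size at least $|B|/(2r)$. With probability at least $(3/32)^r\ge m^{-1/2}$, a given bettor earns on every part at least half the square root of its size. It then earns at least $\sqrt{r|B|/8}\ge Y/12$ in total. The probability that some block has no such bettor is at most $2^Te^{-\sqrt m/2}$. This proves the claim.

*Breaking even.* Assume the good event and fix $B$. Consider the trader whose threshold for each good is the median of that good's keys on $B$. It buys in the cheaper half of $B$ and sells in the dearer half, so its goods sum to zero. Writing $\mathrm{med}_j$ for the median price of good $j$ on $B$, it earns
$$\frac1{\sqrt k}\sum_j\sum_{t\in B}|\pi_{t,j}-\mathrm{med}_j|\ \ge\ \frac1{2|B|\sqrt k}\sum_{s,t\in B}\|\pi_s-\pi_t\|_1\ \ge\ \frac X{96}.\tag{5}$$
Since $\sqrt{|\tau_s-\tau_t|}\le(\sqrt{|n_s-n_t|}+1)/T$, we have $D_\tau(B)\le X+1$. Hence
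$$\sum_{t\in B}\phi_t\le\frac{\min\{|B|,c_\tau(B)\}}{120}\le\frac{2Y+X}{120}\le\max\Big\{\frac Y{12},\frac X{96}\Big\}.$$
So some single action has nonnegative value on $B$.

Thus $g\ge0$ on the good event, and $g\ge-O(1)$ always. Lemma 1 gives regret at least $\Phi/120-O(1)$.

If only $m\ge T^4$ is assumed, use traders that deal in a single good $j$, with $y_j=\operatorname{sign}(b_j-\kappa_{j,t})$. There are at most $5kT^3\le m/2$ of them. By (5), the best one earns at least $X/(96\sqrt k)$ on $B$. Dividing the fees by $\sqrt k$ completes the proof. □

With a constant number of actions, luck alone no longer excuses every interval. We instead arrange that in every interval some trader has one trade that outweighs all its other trades.

**PROOF OF THEOREM 3.** Take $k=1$ and $P=[-1,1]$. Then $f_P=\min(z+y,z-y)$, which is the required function after a change of coordinates.

Let $h$ be the largest integer with $127h^4\le T$, and let $N=h^2$. Let $v(n)$ be the exponent of the largest power of 2 dividing $n$. At most $N2^{-v}$ integers $n\le N$ have $v(n)=v$. Put
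$$\delta=\tfrac1{40},\qquad\beta=\tfrac\delta8,\qquad q_n=\lceil1.9^{v(n)}h^2\rceil,\qquad r_n=\frac{2.66^{v(n)}\,\delta h}{q_n}\le\frac{1.4^{v(n)}\,\delta}h.$$

There are $N$ periods. Period $n$ consists of a *fee segment* of $h^2$ rounds, followed by three *sessions* $(n,1),(n,2),(n,3)$ of $2q_n$ rounds each. Since $\sum_n1.9^{v(n)}\le20N$, this uses at most $127h^4$ rounds. The remaining rounds have zero outcomes.

*Fees and bettors.* Each fee segment has an independent simple random walk $W$, started at 0 and absorbed at $\pm h$. The fee in its $j$th round is $\beta(|W_j|-|W_{j-1}|)$. In that round two bettors receive $z=\beta(W_j-W_{j-1})$ and $z=-\beta(W_j-W_{j-1})$ respectively.

*Prices and traders.* The price starts at 0 and changes only at the midpoints of sessions. In session $(n,c)$ it jumps by $\pm r_n$, with an independent random sign.

There are 18 traders $(c,i,\sigma)$, where $c\in\{1,2,3\}$, $i\in\{0,1,2\}$ and $\sigma=\pm1$. Such a trader is active in the sessions $(n,c)$ with $v(n)\equiv i\pmod3$. It has $y=\sigma$ in the first half of the session and $y=-\sigma$ in the second, always with $z=-\pi_ty$ at the current price $\pi_t$. Over the session its goods cancel, and it earns $\pm2.66^{v(n)}\delta h$.

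If a jump takes the price outside $[-\frac12,\frac12]$, the market *halts*: the price is frozen, and all later outcomes and fees are zero. The jumps have total variance
$$3\sum_nr_n^2\le3\delta^2\sum_{v\ge0}0.98^v<\tfrac1{10}.$$
In particular $r_n<\frac12$, so the final price $\pi^*$ lies in $P$, and (4) holds. By Kolmogorov's inequality, the market halts with probability at most $0.4$.

*The expected fee.* Let $p$ be the probability that $W$ is absorbed within $h^2$ steps. Then $\mathbb EW_{h^2}^2\ge ph^2$. This second moment also equals the expected number of steps taken, which is at least $(1-p)h^2$. Thus $\mathbb E|W_{h^2}|\ge\mathbb EW_{h^2}^2/h\ge h/2$. The walks are independent of the price, so
$$\mathbb E\sum_t\phi_t\ge0.6\,N\beta h/2=\Omega(T^{3/4}).$$

*Breaking even.* We show that on every interval $I$, some action has zero total goods and nonnegative money after fees. A halted input is a prefix of the unhalted one followed by zeros, so we may ignore halting.

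Choose $c$ such that neither endpoint of $I$ lies in a session $(n,c)$. Each such session is then contained in $I$ or disjoint from it. The indices $n$ of the contained ones form an interval $J$, and $I$ meets at most $|J|+1$ fee segments.

If $J$ is empty, the fee on $I$ is zero or has the form $\beta(|W_{j'}|-|W_j|)$. In the latter case one of the bettors earns $\beta|W_{j'}-W_j|$, which suffices.

Otherwise $J$ has a unique element $n^*$ with the largest value $v=v(n^*)$, and $J\subset(n^*-2^v,n^*+2^v)$. So $|J|+1\le2^{v+1}$, and the fee on $I$ is at most $2^{v+1}\beta h=2^v\delta h/4$. For each $j\ge1$, at most $8^j$ elements of $J$ have $v(n)=v-3j$. Take the trader $(c,\,v\bmod3,\,\sigma)$ that profits in session $(n^*,c)$. Its goods cancel on $I$, and it earns at least
$$2.66^v\,\delta h\Big(1-\sum_{j\ge1}(8/2.66^3)^j\Big)\ge2^v\delta h/4,$$
because the sum is less than $0.74$.

Hence $g\ge0$ always, and Lemma 1 applies. □

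## 4. ALL SETS AS EXCUSE BLOCKS

We begin with two lemmas about scalar losses $\ell_1,\dots,\ell_n\in[-1,1]^m$, where $n\le T$. Let $\Delta$ be the simplex of mixed actions, let $x^+=\max(x,0)$, and put
$$L^*=\min_{p\in\Delta}\sum_t\langle p,\ell_t\rangle^+.$$

We use three facts about logconcave densities:

- Their marginals are logconcave [5].
- A real logconcave variable is at least its mean with probability at least $1/e$ [11].
- A density on $\mathbb R$ that equals $e^{-y^2/2}$ times a logconcave function has variance at most 1 [5].

**LEMMA 2.** *There is an online algorithm with $\sum_t\langle p_t,\ell_t\rangle^+\le5(L^*+1+\sqrt m\ln(mT))$.*

PROOF. Define the logconcave function
$$F_t(p)=\exp\Big(-m\sum_ip_i\ln p_i-\sqrt m\sum_{s<t}\langle p,\ell_s\rangle^+\Big).$$
Let $Z_t$ be its average over $\Delta$. The algorithm plays the mean $p_t$ of the density proportional to $F_t$.

Draw $p$ from this density, and put $Y=\sqrt m\langle p,\ell_t\rangle$ and $r=\mathbb EY=\sqrt m\langle p_t,\ell_t\rangle$. We claim that
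$$Z_{t+1}/Z_t=\mathbb Ee^{-Y^+}\le e^{-r^+/5}.$$
This is clear if $r\le0$ or $Y$ is constant. If $0<r\le1$, then $\Pr[Y\ge r]\ge1/e$ gives
$$\mathbb Ee^{-Y^+}\le1-(1-e^{-r})/e\le1-r/5.$$

Now let $r>1$. The function $m\sum_ip_i\ln p_i-Y^2/2$ is convex on $\Delta$, because $\sum_ix_i^2/p_i\ge\|x\|_1^2\ge\langle x,\ell_t\rangle^2$ for all $x$. Hence the density of $Y$, and every exponential tilt of it, is $e^{-y^2/2}$ times a logconcave function. So $s\mapsto\ln\mathbb Ee^{-sY}$ has second derivative at most 1. This gives $\mathbb Ee^{-Y^+}\le\mathbb Ee^{-Y}\le e^{-r+1/2}\le e^{-r/2}$, and the claim follows.

We have $Z_1\le m^m$. Let $p^*$ attain $L^*$. The set $(1-\frac1T)p^*+\frac1T\Delta$ has relative volume at least $T^{-m}$, and $F_{n+1}\ge e^{-\sqrt m(L^*+1)}$ on it. Therefore
$$\frac{\sqrt m}5\sum_t\langle p_t,\ell_t\rangle^+\le\ln\frac{Z_1}{Z_{n+1}}\le m\ln(mT)+\sqrt m\,(L^*+1).\qquad□$$

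**LEMMA 3.** *If on every set of rounds some action has nonpositive total loss, then $L^*\le\sqrt{m\ln m}$.*

PROOF. By the minimax theorem, $L^*=\max_{w\in[0,1]^n}\min_i\sum_tw_t\ell_{t,i}$. Fix a maximizer, and pass to a vertex of the polytope of all $w\in[0,1]^n$ with the same vector $\sum_tw_t\ell_t$. This vertex has at most $m$ fractional coordinates.

Round these independently and without bias to obtain a set $S$. By Hoeffding's maximal inequality, $\mathbb E\min_i\sum_{t\in S}\ell_{t,i}\ge L^*-\sqrt{m\ln m}$. The left side is nonpositive by assumption. □

Under the hypothesis of Lemma 3, the algorithm of Lemma 2 thus loses at most $\rho=15\sqrt m\ln(mT)$.

**PROOF OF THEOREM 4(a).** Let $\epsilon=(\rho/T)^{1/3}$. We may assume $\epsilon\le1$. Split the rounds into $S\le2\epsilon^{-2}$ epochs of length at most $n=\lceil\epsilon^2T\rceil\le2\epsilon^2T$. As in [3], we lower a target level whenever it proves too high. Maintain a level $\gamma$, initially $\max f$, and a residual vector $r$, initially 0.

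At the start of an epoch let $\theta=r/\|r\|$, or $\theta=0$ if $r=0$. Let $u$ maximize $\langle\theta,u\rangle$ over $\{u\in\mathbb B:f(u)\ge\gamma\}$. Run a fresh copy of the algorithm of Lemma 2 with losses
$$\ell_{t,i}=\tfrac12\langle\theta,O_{i,t}-u\rangle.$$
At the end of the epoch add $\sum_t(O_t(p_t)-u)$ to $r$. If the total loss exceeded $\rho$, say that the epoch *fails* and lower $\gamma$ by $\epsilon$.

If $\gamma\le g$, every set of rounds has a mixed action whose average outcome has value at least $\gamma$. That mixed action, and hence some single action, has nonpositive loss on the set. So the epoch cannot fail. It follows that $\gamma\ge g-\epsilon$ throughout, and that at most $3/\epsilon$ epochs fail.

An epoch changes $r$ to a vector $r'$ with
$$\|r'\|^2\le(\|r\|+b)^2+4n^2,$$
where $b=2n$ if the epoch fails and $b=2\rho$ otherwise. By induction, the final residual has norm at most
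$$\sum b+2n\sqrt S\le2\rho S+6n/\epsilon+2n\sqrt S=O(\epsilon T).$$
So the player's average outcome is within $O(\epsilon)$ of a convex combination of the points $u$. By quasiconcavity, that combination has value at least $g-\epsilon$. The regret is $O(\epsilon T)$. □

**PROOF OF THEOREM 4(b).** Actions can be duplicated, so assume $C\log T\le m\le\sqrt T$. Let $M$ be a power of 2 in $(m/8,m/4]$. Let $N$ be the largest power of 128 with $N^3M\le T^2$. Put
$$L=\lfloor T/N\rfloor,\qquad\delta=\tfrac1{100},\qquad q=\delta M/L,\qquad\epsilon=4q/\sqrt M.$$
Since $L\ge T/(2N)$ and $M^2\le T$, we have $q\le2\delta$ and $N\epsilon^2\le64\delta^2$.

Split the first $NL$ rounds into $N$ *cells* of length $L$. Later rounds have zero outcomes. Place the cells in order at the leaves of a complete 128-ary tree.

*Goods.* A node $u$ of height $h\ge1$ owns goods $(u,1),\dots,(u,127)$. Their prices range over $[-r_h,r_h]$, where $r_h=8^h\epsilon$. Let $P$ be the product of all these intervals. It lies in the unit ball, because
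$$\sum_{h\ge1}128^{1-h}N\cdot64^h\epsilon^2\le128N\epsilon^2<1.$$
The final price of $(u,j)$ is $\sigma_{u,j}r_h$, where the $\sigma_{u,j}$ are independent random signs.

*Fees.* Round $t$ is a *lottery* with conditional probability $q_t$. Here $q_t=q$ if its cell has had fewer than $M$ lotteries so far, and $q_t=0$ otherwise. Let $\chi_t$ indicate a lottery, and let $\xi_t$ be an independent random sign. The fee is $\phi_t=\chi_t/(3\sqrt M)$.

If $X$ is binomial with parameters $L$ and $q$, the expected number of lotteries in a cell is $\mathbb E\min(X,M)\ge\mathbb E[X-X^2/(4M)]\ge\delta M/2$. Hence
$$\mathbb E\sum_t\phi_t=\Omega(N\sqrt M)=\Omega(m^{1/6}T^{2/3}).$$

*Actions.* There is an idle action with $z=0$ and $y=0$, and there are three groups.

- *Bettors* $(j,\pm)$, for $j\in[M]$. Let $H$ be a Hadamard matrix of order $M$. In the $s$th lottery of any cell, the bettor has $z=\pm\xi_tH_{s,j}$.
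- *Insurers* $i\in[k']$, where $k'=O(\log N)$. Fix nonempty sets $A_1,\dots,A_N\subseteq[k']$ with $|A_n\cap A_{n'}|\le|A_n|/2$ for $n\ne n'$. To obtain them, take a Gilbert–Varshamov code over four symbols with relative distance $1/2$, and view each word as a set of (position, symbol) pairs. In cell $n$, each insurer $i\notin A_n$ has $z=4(\chi_t-q_t)/\sqrt M$.
- *Traders* $(h,j,\sigma)$, for each height $h\ge1$, $j\in[128]$ and $\sigma=\pm1$. Suppose the current round lies under child $i$ of the node $u$ of height $h$. If $i<j$, the trader has $z=0$ and $y=\sigma e_{u,j-1}$. If $i>j$, it has $z=r_h$ and $y=-\sigma_{u,j}e_{u,j}$. Here $e_{u,j}$ is one unit of good $(u,j)$.

This makes $2M+O(\log T)\le m$ actions. The sign $\sigma_{u,j}$ affects no outcome until child $j$ of $u$ has ended, so (4) holds.

*Claim.* For every realization and every $\pi\in P$, there is one mixed action whose *worth* $z+\langle\pi,y\rangle$ is at least $\phi_t$ in every round $t$.

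Descend from the root as follows. At a node $u$ of height $h$, let $j$ be the least index with $\sigma_{u,j}\pi_{u,j}\le r_h/2$, or $j=128$ if there is none. Select the trader $(h,j,\sigma_{u,j-1})$, with an arbitrary sign if $j=1$, and move to child $j$. The selected trader has worth 0 under child $j$, at least $r_h/2$ under the other children of $u$, and at least $-r_h$ everywhere. Let $n^*$ be the cell reached. We form three mixtures.

First, give the selected trader of height $h$ weight $2^{-h}$, and give the remaining weight to the idle action. This mixture has worth 0 in cell $n^*$. In any other cell, whose lowest common ancestor with $n^*$ has height $h$, its worth is at least
$$4^h\epsilon/2-\sum_{1\le h'<h}4^{h'}\epsilon\ge\epsilon.$$

Second, let $\xi^*\in\{\pm1\}^M$ list the signs of the lotteries of cell $n^*$, padded arbitrarily. The vector $x=H^\top\xi^*/M^{3/2}$ satisfies $\|x\|_1\le\sqrt M\|x\|_2=1$ and $Hx=\xi^*/\sqrt M$. Realize $x$ as a mixture of bettors, splitting unused weight evenly between two opposite ones. This mixture has worth $\chi_t/\sqrt M$ in cell $n^*$, and at least $-\chi_t/\sqrt M$ elsewhere.

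Third, take the uniform mixture of the insurers in $A_{n^*}$. Its worth is 0 in cell $n^*$. In every other cell at least half of these insurers are active, so its worth is at least $2\chi_t/\sqrt M-\epsilon$.

The average of the three mixtures has worth at least $\chi_t/(3\sqrt M)$ in every round. This proves the claim.

Now fix any set of rounds and sum the claim over it. The total worth is bi-affine in $\pi$ and the mixed action, so the minimax theorem gives a single mixed action that covers the fees on this set for all $\pi\in P$. Hence $g\ge0$, and Lemma 1 applies. □

## 5. A GAME-THEORETIC SETTING

The collection of all sets arises in [3] from repeated games. Suppose that in each round an opponent picks a move from a set $\mathcal M$, where a move is a list of $m$ outcomes. Let $g^*$ be the infimum, over mixtures of moves, of the value of the player's best response. A player who knows $\mathcal M$ attains $g^*$ with regret $O(\sqrt T)$ by Blackwell's theorem [4].

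**COROLLARY 1.** *For $m\ge C\log T$, a player who sees the outcomes of each round but does not know $\mathcal M$ has optimal worst-case regret $\tilde\Theta(\min\{m^{1/6}T^{2/3},T^{3/4}\})$ with respect to $g^*$.*

PROOF. Every block average is a mixture of moves, so $g\ge g^*$. The upper bounds of Theorem 4(a) and [3] therefore apply. For the lower bound, let $\mathcal M$ consist of the moves that occur in the input of Theorem 4(b). The claim in that proof holds round by round, so it can be summed with arbitrary nonnegative weights. Thus $g^*\ge0$. □

## 6. OPEN QUESTIONS

Our general upper bounds leave out the case in which $f$ is only quasiconcave, $g$ is unknown, and the blocks are not intervals. The formula may need another term there.

For the collection of all sets, we have not determined the exponent when $m$ is a fixed constant. It would also be useful to have an analogue of Theorem 1 for bandit feedback.

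## APPENDIX

## A. AN EXPLICIT STRATEGY

Blackwell's strategy steers against the accumulated error. Ours steers against the errors accumulated at all dyadic time scales together. The resulting direction moves according to a clock, as the posterior did in Section 2.

Let $\Lambda=\lceil\log_2T\rceil+1$. For $0\le j<\Lambda$, *level* $j$ partitions $[T]$ into consecutive intervals of length $2^j$, the last possibly shorter. Given vectors $v_1,\dots,v_T$, let $x_t^j$ be the sum of $v_s$ over the rounds $s\le t$ in the level $j$ interval containing $t$, with $x_0^j=0$. Put
$$\theta_t=\sum_jx_t^j,\qquad Q=\sum_j\ \sum_{I\text{ in level }j}\Big\|\sum_{s\in I}v_s\Big\|^2,\qquad U=\sqrt{8\Lambda^3Q}.$$
The top level shows that $\|\sum_tv_t\|\le\sqrt Q$.

**LEMMA 4.** *We have $\sum_t\langle\theta_t,v_t\rangle\ge Q/2$. Moreover, there are $0=\tau_0\le\dots\le\tau_T\le1$ with $\|\theta_t-\theta_s\|\le U\sqrt{\tau_t-\tau_s}$ for all $s\le t$. In particular $\|\theta_t\|\le U$.*

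PROOF. We have $2\langle x^j_t,v_t\rangle\ge\|x^j_t\|^2-\|x^j_t-v_t\|^2$. This telescopes over each interval of each level and gives the first statement.

For a sequence $x$, let $[x]$ be the maximum of $(\sum_i\|x_{t_i}-x_{t_{i-1}}\|^2)^{1/2}$ over increasing sequences of indices. This is a seminorm. Let $X_t=\sum_{s\le t}v_s$.

As in the Rademacher–Menshov argument, every interval is a disjoint union of at most $2\Lambda$ intervals from the levels, and disjoint intervals use different ones. By Cauchy–Schwarz, $[X]^2\le2\Lambda Q$. Also $x_t^j=X_t-X_{b(t)}$ for a nondecreasing function $b$, so $[x^j]\le2[X]$. Hence $[\theta]\le U$.

Take $\tau_t=[(\theta_0,\dots,\theta_t)]^2/U^2$; the case $U=0$ is trivial. A maximizing index sequence for $\tau_s$ may be assumed to end at $s$. Appending $t$ to it gives the inequality. □

**PROOF OF THEOREM 2.** In both cases the player uses the cover rule with payoffs $-\langle\theta_{t-1},O_{i,t}\rangle$. The cases differ in the choice of $v_t$.

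*Concave $f$.* For a parameter $\eta>0$, let $u_t$ maximize $f(u)+\eta\langle\theta_{t-1},u\rangle$ over $\mathbb B$, and put $v_t=O_t(p_t)-u_t$. Define
$$G_t=f(u_t)-\eta\langle\theta_{t-1},v_t\rangle-g,$$
so that $|G_t|\le2+2\eta U$. By the choice of $u_t$ and Fact 1, every block satisfies
$$\sum_{t\in B}\big[f(u_t)+\eta\langle\theta_{t-1},u_t-O_t(p_t^B)\rangle-g\big]\ge\eta\sum_{t\in B}\langle\theta_{t-1},u_B-O_t(\alpha_B)\rangle-O(\eta U\sqrt{\mu|B|}).$$
The sum on the right equals $|B|^{-1}\sum_{s,t\in B}\langle\theta_{s-1}-\theta_{t-1},O_t(\alpha_B)\rangle$. By Lemma 4 it is at least $-UD_{\tau'}(B)$, for the clock $\tau'_t=\tau_{t-1}$. Weighting by $\lambda_B$ as in Section 2 gives $\sum_tG_t\ge-2\Phi-O(\eta U\Phi)$.

Lemma 4 also gives
$$\sum_t\langle\theta_{t-1},v_t\rangle\ge Q/2-2\sum_t\|\theta_t-\theta_{t-1}\|\ge Q/2-2U\sqrt T.$$
Combining the two bounds,
$$\sum_tf(u_t)-Tg\ge-2\Phi+\eta Q/2-\eta\Gamma\sqrt Q,$$
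where $\Gamma=C\Lambda^{3/2}\Phi$ for a suitable constant $C$. Choose $\eta=1/\Gamma$. By concavity and the Lipschitz condition, $Tf(V)\ge\sum_tf(u_t)-\sqrt Q$. So the regret is at most
$$2\Phi+2\sqrt Q-\frac Q{2\Gamma}\le2\Phi+2\Gamma.$$

*Admissible $f$ and interval blocks.* Put
$$v_t=\sum_{B:\,\max B=t}\lambda_B\sum_{s\in B}\big(O_s(p_s^B)-O_s(\alpha_B)\big),$$
which is known when round $t$ ends. Let $\nu_t=\tau_t-\tau_{t-1}$, with $\tau$ from Lemma 4, and let $\nu(B)=\sum_{t\in B}\nu_t$. For $s\in B$ we have $\|\theta_{\max B}-\theta_{s-1}\|\le U\sqrt{\nu(B)}$. Together with Fact 1, this gives
$$Q/2\le\sum_t\langle\theta_t,v_t\rangle\le O(U)\sum_B\lambda_B\big(\sqrt{\mu|B|}+|B|\sqrt{\nu(B)}\big).$$

Let $H_T=\sum_{j\le T}1/j$, and let $\tau'$ be the clock with increments
$$\nu'_t=\frac1{2H_T}\sum_s\frac{\nu_s}{1+|s-t|}.$$
These increments sum to at most 1. Every round $t$ of an interval $B$ has $\nu'_t\ge\nu(B)/(2H_T|B|)$. Inequality (6) below then gives
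$$|B|\sqrt{\nu(B)}\le1+3\sqrt{2H_T}\,D_{\tau'}(B).$$
Hence $Q=O(U\Phi\sqrt{\log T})$, that is, $\sqrt Q=O(\Phi\log^2T)$.

If $\lambda=0$, then $\Phi=T$ and there is nothing to prove. Otherwise let $\bar u$ be the average of the points $u_B$ with weights $\lambda_B|B|$. Quasiconcavity gives $f(\bar u)\ge g$. Since $\sum_tv_t=\sum_ta_t(O_t(p_t)-\bar u)$,
$$T\|V-\bar u\|\le\sqrt Q+2\sum_t|1-a_t|=O(\Phi\log^2T).\qquad□$$

## B. EVALUATING THE PROGRAM

Suppose that $|B|=b$ and that consecutive elements of $B$ are at least $\sigma$ apart on the clock. Since $\sqrt{|i-j|}\ge|i-j|/\sqrt b$ for $i,j\in[b]$, and $\sum_{i,j\in[b]}|i-j|=b(b^2-1)/3$, we have
$$D_\tau(B)\ge\frac{b^2-1}3\sqrt{\sigma/b}.\tag{6}$$
For $\sigma\le1$ it follows that
$$c_\tau(B)\ge\tfrac23\sqrt{\mu b}+\tfrac13b^{3/2}\sqrt\sigma.\tag{7}$$
Also, $c_\tau(B)\le2b$ whenever $b\ge\mu$.

**PROOF OF PROPOSITION 1.** (a) Take $\tau_t=t/T$. By (7) and the inequality of arithmetic and geometric means, $c_\tau(B)\ge\frac23|B|(\mu/T)^{1/4}$ for every set $B$. So $w_t=\frac23(\mu/T)^{1/4}$ is feasible in (2).

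(b) For the upper bound, give every block weight 1. If the clock advances by $\nu_j$ within block $j$, then that block has spread at most $\ell_j\sqrt{\nu_j}$. Since $\sum_j\nu_j\le1$, Cauchy–Schwarz gives the bound.

For the lower bound, let the clock advance by $\ell_j/\sum_i\ell_i^2$ in each round of block $B_j$. Set $w_t=c_\tau(B_j)/(2\ell_j)$ on that block and apply (7).

(c) For the upper bound, tile each complete stretch of $q\ell$ rounds with $q$ progressions of weight 1. Fewer than $q\ell\le\sqrt{q\ell T}$ rounds remain uncovered. By Cauchy–Schwarz over the stretches, the spreads sum to at most $\sqrt{q\ell T}$.

For the lower bound, take $\tau_t=t/T$. All blocks then have the same cost $c$. Set $w_t=c/(2\ell)$ and apply (7) with $\sigma=q/T$. □
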